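\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{Optimal quantum bounds on tree inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far quantum queries can improve on Hein's algorithm for inferring a weighted tree from the distances between its $n$ leaves.
For maximum degree $k$, where $3\le k\le n$, the worst case is $\Theta(n\sqrt k\log_k n)$ queries, in place of the classical $\Theta(nk\log_k n)$.
The algorithm never errs and is not told the shape of the tree, yet it is within a constant factor of optimal for every shape in which each node is adjacent to a bounded number of leaves.
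The same lower bound shows that the $O(nC(n))$ bound of Gardiner et al.\ for unbalanced binary trees ($g$-beanstalks) is tight for every $g$, even for quantum algorithms.
Hein's algorithm itself is shown not to be instance optimal.
\end{abstract}

\section{Introduction}

A tree with positive edge weights is determined by the distances between its leaves. When each distance is expensive to obtain, as when it compares two genomes, the natural measure of an inference algorithm is the number of distances that it \emph{queries}.

Gardiner, Andrew, Gan, Honorio and Umboh~\cite{gardiner} showed that Hein's algorithm~\cite{hein} uses $O(nk\log_k n)$ queries for $n$ leaves and maximum degree $k$. They also introduced unbalanced binary trees called $g$-beanstalks, for which it uses $O(nC(n))$ queries, where $C$ depends on $g$ and can grow much more slowly than $\log n$. They left open the lower bounds for such classes, and asked whether Hein's algorithm is instance optimal.

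This paper finds the limit of both bounds when distances may be queried in superposition. In the first, the factor $k$ can be replaced by $\sqrt k$, and no further asymptotic improvement is possible. The second cannot be improved for any $g$, by either a classical or a quantum algorithm.

Both statements follow from bounds for individual tree shapes. Deleting an internal node $v$ splits a tree $T$ into components with $n_1(v)\ge n_2(v)\ge\cdots$ of its leaves. Let
\begin{equation}\label{eq:Psi}
\Psi(T)=\sum_{v}\ \sum_{i=3}^{\deg v}\sqrt i\;n_i(v).
\end{equation}
A single quantum algorithm, which never errs, infers every tree of shape $T$ with $O(\Psi(T))$ queries. Conversely, suppose that no node is adjacent to more than $s$ leaves. An algorithm that is told $T$ and may err with probability $1/3$ needs $\Omega(\Psi(T)/\sqrt s)$ queries for some labels and weights. This is tight for bounded $s$, however large the degrees are. For algorithms that never err on any tree, the bound improves to $\Omega(\Psi(T)/\log s)$.

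For bounded degree, a deterministic classical version of the algorithm is already within a constant factor of optimal for every shape. Its main difference from Hein's algorithm is that it ranks subtrees by size. That difference matters: there are trees on which Hein's algorithm loses a factor of $\Omega(\log n)$ for almost every insertion order.

The classical worst case is well understood. King, Zhang and Zhou~\cite{king} proved the lower bound $\Omega(nk\log_k n)$ for deterministic algorithms, and Bastide and Groenland~\cite{bastide} extended it to randomised algorithms when $n$ is large compared with $k$. The latter proof hides the labelling of a fixed balanced tree, a device that is applied here to an arbitrary tree. The closest quantum upper bound appears to be the $O(n^{3/2})$ minimum spanning tree algorithm of D\"urr et al.~\cite{durr}, which recovers, with bounded error, a tree whose leaves are equidistant from a root. The main lower bound below uses the adversary method~\cite{ambainis,barnum}. It relies on Hardy's inequality much as the sorting bound of H{\o}yer, Neerbek and Shi~\cite{hoyer} relies on the norm of the Hilbert matrix.

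\section{Preliminaries}

\subsection{Problem definition}

The hidden tree $T^*$ is unrooted, has $n\ge3$ labelled leaves, and has no node of degree~2. An algorithm must output $T^*$ together with its edge weights. The \emph{shape} of $T^*$ is the tree without its labels and weights.

So that distances fit in a register, the weights are positive integers and all distances are below a known bound $2^b$. A query is one application of the unitary
\[
|x,y,a\rangle\mapsto|x,y,a\oplus d(x,y)\rangle ,
\]
where $d(x,y)$ is the distance between the leaves labelled $x$ and $y$. All other operations are free. The upper bounds hold for every $b$, and the lower bounds hold whenever $2^b>2n+2$, which is assumed throughout. Implied constants are absolute unless stated otherwise.

An algorithm is \emph{zero-error} if it does not output a wrong answer on any tree with $n$ leaves. Its cost on an input is its expected number of queries. For a shape $T$, let $Q(T)$ be the least worst-case number of queries of a quantum algorithm that succeeds with probability at least $2/3$ on every tree of shape $T$. This algorithm may depend on $T$ and may behave arbitrarily on other shapes. Lower bounds on $Q(T)$ also apply to deterministic and randomised classical algorithms.

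\subsection{Anchor calculations and Hein's algorithm}

The \emph{anchor} of a leaf $z$ on the path between leaves $x$ and $y$ is the point of that path nearest to $z$. Its distance from $x$ is
\[
\sigma(x,y,z)=\tfrac12\bigl(d(x,y)+d(x,z)-d(y,z)\bigr).
\]

Hein's algorithm inserts the leaves one at a time, and uses anchors to locate each new leaf in the tree spanned by the earlier ones. It is guided by the \emph{complexity} $f$ of a rooted tree. This is $0$ for a single leaf and otherwise is $\max_i(f(T_i)+i-1)$, where the child subtrees $T_i$ are listed in non-increasing order of $f$. Each search descends from an \emph{edge root}, which is an edge that minimises the larger complexity of its two sides. A subtree is probed by querying the leaf reached by always moving to a child of largest complexity. These details are needed only in Theorem~\ref{thm:hein}.

\subsection{The cost of a shape}

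The proofs use a rooted form of~\eqref{eq:Psi}. Root $T$ at any node, or at a new node that subdivides an edge. Let $N_v$ be the number of leaves below $v$. List the children of $v$ so that their numbers of leaves satisfy $m_1(v)\ge m_2(v)\ge\cdots$, and call the position of a child in this list its \emph{rank}. Define
\[
\Phi=\sum_v\sum_{j\ge2}\sqrt j\;m_j(v).
\]

\begin{lemma}\label{lem:root}
$\Psi(T)\ge n-2$, and $\Phi=\Theta(\Psi(T))$ for every choice of root.
\end{lemma}
\begin{proof}
The first claim holds because $\deg v-2$ sums to $n-2$ over the internal nodes.

At an internal node of $T$, the list $(m_j)$ is the list $(n_i)$ with at most one entry deleted. Hence $n_{j+1}\le m_j\le n_j$, and so $\Phi\ge\sqrt{2/3}\,\Psi(T)$.

If $N_v\le n/2$, then the deleted entry is a largest one, so $m_j=n_{j+1}$ and $v$ contributes no more to $\Phi$ than to $\Psi(T)$. Any other node contributes at most $\sqrt2\,m_2(v)$ more. The nodes with $N_v>n/2$ form a path that follows children of rank~1, so their children of rank~2 have disjoint leaf sets. Therefore $\Phi\le\Psi(T)+\sqrt2\,n$.
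\end{proof}

Comparison with an integral gives the following estimate, which is used several times:
\begin{equation}\label{eq:sum}
\sum_{j=2}^{q}\sqrt j\ \ge\ \tfrac23(q^{3/2}-1)\ \ge\ \tfrac13q^{3/2}\qquad(q\ge2).
\end{equation}

Leaves adjacent to the same node are called \emph{siblings}. Let $s_v$ be the number of leaves adjacent to $v$, and let
\[
s(T)=\max_v s_v,\qquad \Lambda(T)=\sum_v s_v^{3/2}.
\]
Note that $s(T)\ge2$ and $\Lambda(T)\le n\sqrt{s(T)}$.

\section{Upper bound for every shape}

\subsection{Existing results}

The only quantum ingredient is the exact form of Grover's search~\cite{grover}.

\begin{lemma}[Brassard, H{\o}yer, Mosca and Tapp~\cite{brassard}]\label{lem:search}
Suppose that at most one of $q$ items passes a given test. A quantum algorithm can find that item, or report that there is none, with certainty and with $O(\sqrt q)$ applications of the test.
\end{lemma}

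The algorithm runs exact amplitude amplification as if one item passes, and then tests the item returned. It suits tree inference because a new leaf belongs below at most one child of a node.

\subsection{Insertion by subtree size}

The algorithm inserts the leaves in any order. Like the classical algorithm of~\cite{bastide}, it examines large subtrees first.

One query gives the tree on the first two leaves. The current tree is always rooted at the first leaf $r$, and the children of each node are ranked by the number of leaves \emph{inserted so far} below them. The \emph{leading leaf} of a node is reached by always moving to the child of rank~1. The \emph{branch} of a node is its subtree together with the interior of the edge above it.

To insert $z$, the algorithm must find the point $a$ of the current tree nearest to $z$. This point is not a leaf. The algorithm queries $d(r,z)$, sets $w$ to be the child of $r$, and performs the following steps, maintaining the invariant that $a$ is in the branch of $w$.

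\begin{enumerate}
\item Query $d(y,z)$ for the leading leaf $y$ of $w$, and compute the anchor of $z$ on the path from $r$ to $y$. If the anchor is interior to an edge, then it is $a$ and the search ends.

\item Otherwise the anchor is an internal node $v$ at or below $w$. Either $a=v$, or $a$ is in the branch of a child of $v$ of rank at least~2. A child with leading leaf $y'$ has $a$ in its branch if and only if
\[
\sigma(r,y',z)>d(r,v).
\]
Apply Lemma~\ref{lem:search} with this test to the children whose ranks lie in $[2,4)$, then $[4,8)$, and so on. If a child passes, call it $w$ and return to step~1. If none passes, then $a=v$.
\end{enumerate}

Finally, $z$ is joined to $a$ by an edge of weight $d(r,z)-d(r,a)$. The only unknown in the test is $d(y',z)$, so the test can be applied in superposition with one query to compute that value and one to erase it. At most one child passes, and therefore every insertion is correct with certainty.

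\begin{theorem}\label{thm:upper}
The algorithm above is zero-error and makes $O(\Psi(T))$ queries in every run on every tree of shape $T$. If each quantum search is replaced by a scan, the resulting deterministic algorithm makes $O(\sqrt k\,\Psi(T))$ queries, where $k$ is the maximum degree of $T$.
\end{theorem}
\begin{proof}
Consider an execution of step~2 at $v$. Let $\rho\ge1$ be the number of children ranked before the one that passes, or the number of all current children if none passes. The block sizes grow geometrically, so this step and the next step~1 together cost $O(\sqrt\rho)$. Charge this cost to $v$. Only two queries per leaf remain uncharged.

Now root $T^*$ at $r$ and fix $v$. Each leaf causes at most one charge to $v$, and only if it is below $v$ in $T^*$. Let $\lambda_t$ be the number of children of $v$ in $T^*$ that have at least $t$ leaves.

Suppose that $z$ is the $t$-th leaf inserted below its child of $v$ in $T^*$, and put $t'=\max(t-1,1)$. Each of the $\rho$ children counted above already has at least $t'$ leaves, and none of them contains $z$. Hence $\rho\le\lambda_{t'}-1$. Exactly $\lambda_t\le\lambda_{t'}$ leaves have a given value of $t$. By~\eqref{eq:sum}, the sum of $\sqrt\rho$ over all charges to $v$ is at most
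\[
2\sum_{t:\,\lambda_t\ge2}\lambda_t^{3/2}
\ \le\ 6\sum_t\sum_{j=2}^{\lambda_t}\sqrt j
\ =\ 6\sum_{j\ge2}\sqrt j\;m_j(v).
\]
Summing over $v$ and applying Lemma~\ref{lem:root} proves the first claim. A scan costs $O(\rho)$, and $\rho\le\sqrt k\sqrt\rho$, which proves the second.
\end{proof}

\section{Lower bounds for every shape}

Throughout this section, $T$ is rooted at an internal node and is given the following weights. Leaves have height $0$, an internal node $v$ has height $N_v$, and the weight of an edge is the difference between the heights of its ends. Distinct leaves $x$ and $y$ with lowest common ancestor $v$ are then at distance
\[
\delta(x,y)=2N_v .
\]

\subsection{Existing results}

The first tool is the spectral form of the adversary method, which holds for arbitrary finite input and output alphabets. All matrix norms are operator norms.

\begin{lemma}[\cite{barnum,spalek}]\label{lem:adversary}
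Let $\Gamma\ne0$ be a symmetric non-negative matrix indexed by inputs, whose entry is zero whenever two inputs have the same correct output. For labels $\alpha,\beta$, obtain $\Gamma^{\alpha\beta}$ by also setting an entry to zero whenever the two inputs agree on $d(\alpha,\beta)$. Then a quantum algorithm with error at most $1/3$ on these inputs needs
\[
\Omega\Bigl(\|\Gamma\|\big/\max_{\alpha,\beta}\|\Gamma^{\alpha\beta}\|\Bigr)
\]
queries.
\end{lemma}

When $\Gamma$ has constant row sums, the lemma remains true if every input is repeated the same number of times in the index set. To see this, let $J$ be the isometry that maps each input to the normalised indicator vector of its copies. Then $J^\top\Gamma J$ has the same row sums as $\Gamma$, and hence the same norm. Moreover, $(J^\top\Gamma J)^{\alpha\beta}=J^\top\Gamma^{\alpha\beta}J$ has norm at most $\|\Gamma^{\alpha\beta}\|$.

The second tool is Hardy's inequality~\cite{hardy}: for $\xi_1,\dots,\xi_n\ge0$,
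\begin{equation}\label{eq:hardy}
\sum_{p=1}^n\Bigl(\frac{\xi_1+\dots+\xi_p}{p}\Bigr)^2\le4\sum_{p=1}^n\xi_p^2 .
\end{equation}
The third is that computing the parity of $n$ bits with error at most $1/3$ takes at least $n/2$ quantum queries to those bits~\cite{beals}.

\subsection{Algorithms with bounded error}

The adversary matrix will relate labellings that differ by exchanging two leaves. The first lemma reduces its analysis to that of $n\times n$ matrices.

Let $W$ be a symmetric non-negative matrix indexed by the leaves of $T$, with $W_{xy}=0$ whenever $x$ and $y$ are equal or are siblings. Let $|W|$ be the sum of $W_{xy}$ over unordered pairs. For a leaf $u$, define
\[
W^u_{xy}=\begin{cases}W_{xy}&\text{if $x,y\ne u$ and $\delta(x,u)\ne\delta(y,u)$,}\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:swap}
If $W\ne0$, then $Q(T)=\Omega\bigl(|W|/\max_u\|W^u\|\bigr)$.
\end{lemma}
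\begin{proof}
Each bijection $\pi$ from labels to leaves gives the input $d(\alpha,\beta)=\delta(\pi\alpha,\pi\beta)$. Every such input arises equally often, namely once for each isometry of $\delta$. Put $\Gamma_{\pi\pi'}=W_{xy}$ if $\pi'$ is obtained from $\pi$ by exchanging the labels on $x$ and $y$, and put $\Gamma_{\pi\pi'}=0$ otherwise. Every row sums to $|W|$, so $\|\Gamma\|=|W|$.

If $W_{xy}>0$, then the neighbours of $x$ and $y$ are distinct nodes of degree at least~3. There are therefore further leaves $x'$ and $y'$ such that some edge separates $\{x,x'\}$ from $\{y,y'\}$. Exchanging the labels on $x$ and $y$ changes the topology on these four labels. Thus $\Gamma$ only relates inputs with different outputs.

Fix distinct labels $\alpha,\beta$. An exchange that changes $d(\alpha,\beta)$ moves exactly one of them. Hence $\Gamma^{\alpha\beta}$ is the sum of two matrices, one for the exchanges that move $\alpha$ and one for those that move $\beta$.

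The first matrix is block diagonal, with one block for each value $u$ of $\pi\beta$. Divide this block further according to the value of $\pi\alpha$. Its $(x,y)$ sub-block is $W^u_{xy}$ times a permutation matrix, because only one exchange moves $\alpha$ from $x$ to $y$. Replacing each sub-block by its norm cannot decrease the norm of a matrix, so the block has norm at most $\|W^u\|$.

The same argument applies to the second matrix. Hence $\|\Gamma^{\alpha\beta}\|\le2\max_u\|W^u\|$, and Lemma~\ref{lem:adversary} gives the result.
\end{proof}

One query to $u$ gives information at every ancestor of $u$, and there may be $\Omega(n)$ of these. The next lemma chooses $W$ so that their combined effect is bounded by a constant. Let $\Phi'$ be the part of the sum $\Phi$ consisting of the terms with $m_j(v)\ge2$.

\begin{lemma}\label{lem:weights}
There is a matrix $W$ as above with $|W|\ge\Phi'/3$ and $\|W^u\|\le12$ for every leaf $u$.
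\end{lemma}
\begin{proof}
Suppose that $x$ and $y$ have lowest common ancestor $v$, and lie below its children of ranks $i<j$ respectively. Put
\[
W_{xy}=W_{yx}=\frac1{m_i(v)\sqrt j}\qquad\text{if $j\le2i$ and $m_j(v)\ge2$,}
\]
and let all other entries be zero. Siblings receive weight zero. Each eligible pair of ranks contributes $m_j(v)/\sqrt j$ to $|W|$. For each $j\ge2$ there are $\lfloor j/2\rfloor\ge j/3$ choices of $i$, so $|W|\ge\Phi'/3$.

Fix $u$. For each proper ancestor $v$ of $u$, let $A_v$ be the set of leaves below the child of $v$ that contains $u$. Put
\[
c_v=|A_v|,\qquad \mu_v=\min(c_v,\,N_v-c_v).
\]
Define a vector $\eta_v$ by $\eta_v(y)=W_{uy}$ for leaves $y$ below $v$ and outside $A_v$, and by $\eta_v(y)=0$ elsewhere. If the child containing $u$ has rank $i$, then $c_v=m_i$ and
\begin{equation}\label{eq:eta}
\|\eta_v\|^2\ \le\ \sum_{i<j\le2i}\frac{m_j}{j\,c_v^2}+\sum_{j<i}\frac1{i\,m_j}\ \le\ \frac{2\mu_v}{c_v^2}.
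\end{equation}
Indeed, the first sum has at most $i$ terms, each with $j>i$ and $m_j\le\mu_v$. The second sum is at most $1/c_v$, and it is empty unless $i\ge2$, in which case $\mu_v=c_v$.

Suppose that $x,y\ne u$ and $\delta(x,u)<\delta(y,u)$, and let $v$ be the lowest common ancestor of $y$ and $u$. Then $x\in A_v$ and $W_{xy}=\eta_v(y)$. Therefore, entry by entry,
\[
0\le W^u\le B+B^\top,\qquad\text{where } B=\sum_v\eta_v\mathbf 1_{A_v}^\top .
\]
It remains to bound $\|B\|$, for which non-negative vectors $\xi$ suffice.

The sets $A_v$ are nested, so the leaves can be numbered to make each $A_v$ an initial segment. Write $X_p=\xi_1+\dots+\xi_p$. The vectors $\eta_v$ have disjoint supports, so~\eqref{eq:eta} gives
\[
\|B\xi\|^2=\sum_v\|\eta_v\|^2X_{c_v}^2
\ \le\ 2\sum_v\mu_v\Bigl(\frac{X_{c_v}}{c_v}\Bigr)^2
\ \le\ 8\sum_v\ \sum_{p=c_v+1}^{c_v+\mu_v}\Bigl(\frac{X_p}{p}\Bigr)^2 .
\]
The last step uses $X_p\ge X_{c_v}$ and $p\le2c_v$. The range of the inner sum lies in $(c_v,N_v]$, and these intervals are disjoint for different ancestors $v$. By~\eqref{eq:hardy}, $\|B\|^2\le32$. Hence $\|W^u\|\le2\sqrt{32}<12$.
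\end{proof}

The main result of this section can now be proved.

\begin{theorem}\label{thm:lower}
Every shape $T$ satisfies $Q(T)\ge n/8$ and
\[
Q(T)+\Lambda(T)=\Omega(\Psi(T)).
\]
Consequently $Q(T)=\Omega\bigl(\Psi(T)/\sqrt{s(T)}\bigr)$.
\end{theorem}
\begin{proof}
Fix a labelling, and add an unknown bit to the weight of the edge at each leaf. A distance query can be simulated with four queries to these bits, and the output determines their parity. Hence $Q(T)\ge n/8$.

Lemmas~\ref{lem:swap} and~\ref{lem:weights} give $Q(T)=\Omega(\Phi')$. To compare $\Phi'$ with $\Phi$, consider a node $v$ with $s_v\ge1$ leaf children and $q$ other children. Its contribution to $\Phi-\Phi'$ is at most
\[
s_v\sqrt{s_v+q}\le\sqrt2\,\max(s_v,q)^{3/2}.
\]
If $q>s_v$, then $q\ge2$, and by~\eqref{eq:sum} the node contributes at least $\frac23q^{3/2}$ to $\Phi'$. It follows that $\Phi\le4\Phi'+2\Lambda(T)$, and Lemma~\ref{lem:root} gives the second claim. The last claim follows because $\Lambda(T)\le n\sqrt{s(T)}\le8\sqrt{s(T)}\,Q(T)$.
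\end{proof}

Combining this with Theorem~\ref{thm:upper} gives the following.

\begin{corollary}\label{cor:shape}
For shapes with $s(T)=O(1)$ and arbitrary degrees, $Q(T)=\Theta(\Psi(T))$. For shapes of maximum degree $O(1)$, the deterministic, randomised and quantum query complexities are all $\Theta(\Psi(T))$. In both cases the upper bound is attained without knowledge of $T$.
\end{corollary}

\subsection{Algorithms with zero error}

Some dependence on $s(T)$ in Theorem~\ref{thm:lower} is unavoidable. A star has $\Psi(T)=\Theta(n^{3/2})$, but an algorithm that is promised a star can find its weights with $n$ queries. A zero-error algorithm has more to do, since it must exclude every way of pairing siblings below new nodes. This accounts for the term $\Lambda(T)$ up to a logarithmic factor.

Let $\ell(T)$ be the number of distinct values of $\lfloor\log_2s_v\rfloor$ among nodes with $s_v\ge2$. Thus $1\le\ell(T)\le\log_2s(T)$.

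\begin{theorem}\label{thm:zero}
For every shape $T$, every zero-error quantum algorithm has cost $\Omega(\Psi(T)/\ell(T))$ on some tree of shape $T$.
\end{theorem}

The proof uses a higher-order form of the hybrid argument of~\cite{bennett}. Similar recurrences appear in the recording method~\cite{zhandry,hamoudi}.

\begin{proof}
Suppose that the cost is at most $E$ on every tree of shape $T$. Stopping the algorithm after $3E$ queries shows that $Q(T)\le3E$. By Theorem~\ref{thm:lower}, it is enough to prove that $\Lambda(T)\le n+O(\ell(T)E)$.

Fix a labelling. For a set $S$ of unordered pairs of siblings, let $d_S$ be the table obtained from $\delta$ by subtracting $2$ from the distance of each pair in $S$. Let $O_S$ be the corresponding query unitary, which is defined whether or not $d_S$ comes from a tree.

If $S$ is a matching, then $d_S$ does come from a tree. For each pair in $S$, merge the first unit of length of its two edges, starting from their common node. Then suppress any nodes of degree~2. The weights remain positive because each leaf edge had weight at least~2.

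Stop the algorithm after $t=\lfloor2E\rfloor$ queries and defer its measurements. Let $\psi_\tau(S)$ be its state after $\tau$ queries to $O_S$, so that $\psi_{\tau+1}(S)=U_\tau O_S\psi_\tau(S)$ for fixed unitaries $U_\tau$. Define
\[
\hat\psi_\tau(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\psi_\tau(R),
\qquad
a_j(\tau)=\Bigl(\sum_{|S|=j}\|\hat\psi_\tau(S)\|^2\Bigr)^{1/2}.
\]
Let $\Pi$ project onto the event that the algorithm has output the tree with distances $\delta$. By Markov's inequality, $\|\Pi\psi_t(\emptyset)\|^2\ge1/2$. Since the algorithm never errs, $\Pi\psi_t(R)=0$ for every non-empty matching $R$. Every subset of a matching is a matching, and so
\begin{equation}\label{eq:matching}
\|\hat\psi_t(S)\|^2\ge\|\Pi\hat\psi_t(S)\|^2\ge\tfrac12\qquad\text{for every matching $S$.}
\end{equation}

Next, the growth of $a_j$ is bounded. For a pair $i$, let $P_i$ project onto the queries to that pair, and let $D_i=O_{\{i\}}-O_\emptyset$. The $P_i$ are mutually orthogonal, $D_i=P_iD_iP_i$, and $\|D_i\|\le2$. Substituting $O_R=O_S-\sum_{i\in S\setminus R}D_i$ into the definition of $\hat\psi_{\tau+1}(S)$ gives
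\[
\hat\psi_{\tau+1}(S)=U_\tau\Bigl(O_S\hat\psi_\tau(S)+\sum_{i\in S}D_i\hat\psi_\tau(S\setminus\{i\})\Bigr).
\]
The terms of the last sum are orthogonal, so
\[
\sum_{|S|=j}\Bigl\|\sum_{i\in S}D_i\hat\psi_\tau(S\setminus\{i\})\Bigr\|^2
\le4\sum_{|R|=j-1}\sum_{i\notin R}\|P_i\hat\psi_\tau(R)\|^2
\le4\,a_{j-1}(\tau)^2 .
\]
The triangle inequality now gives $a_j(\tau+1)\le a_j(\tau)+2a_{j-1}(\tau)$. Since $a_0(\tau)=1$, and $a_j(0)=0$ for $j\ge1$, induction gives
\begin{equation}\label{eq:growth}
a_j(t)\le2^j\binom tj\le\Bigl(\frac{2et}{j}\Bigr)^j\qquad(j\ge1).
\end{equation}

For $p=1,2,4,\dots$, let $V_p$ be the set of nodes with $2p\le s_v<4p$. Suppose that $V_p$ is non-empty and put $j=p|V_p|$. Matching $p$ fixed leaves to $p$ other fixed leaves at each node of $V_p$ gives $(p!)^{|V_p|}\ge(p/e)^j$ matchings of size $j$. By~\eqref{eq:matching} and~\eqref{eq:growth},
\[
\frac12\Bigl(\frac pe\Bigr)^j\le\Bigl(\frac{2et}{j}\Bigr)^{2j},
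\]
whence $j\sqrt p\le(2e)^{3/2}t$. Therefore $\sum_{v\in V_p}s_v^{3/2}\le8j\sqrt p=O(E)$. Exactly $\ell(T)$ of the sets $V_p$ are non-empty, and the nodes with $s_v=1$ contribute at most $n$ to $\Lambda(T)$.
\end{proof}

For example, consider a \emph{filled} tree of~\cite{gardiner}, in which every node at depth $i-1$ has $q_i\ge2$ children, for $i=1,\dots,L$. Its complexity $f$ is $\sum_i(q_i-1)$. Here $\ell(T)=1$, so the optimal zero-error quantum cost of this shape is $\Theta(\Psi(T))=\Theta\bigl(n\sum_i\sqrt{q_i}\bigr)$.

\section{Tight results for classes of trees}

\subsection{Trees of maximum degree $k$}

Below, a \emph{caterpillar} is a rooted binary tree in which every internal node has a leaf child.

\begin{theorem}\label{thm:degree}
For $3\le k\le n$, the quantum query complexity of inferring a tree with $n$ leaves and maximum degree at most $k$ is $\Theta(n\sqrt k\log_kn)$, both for zero error and for error at most $1/3$.
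\end{theorem}
\begin{proof}
For the upper bound, write $\Phi$ as a sum over leaves. A leaf contributes $\sqrt j$ for each child of rank $j\ge2$ on its path from the root. A child of $v$ of rank $j$ has at most $N_v/j$ leaves, so the product of these ranks is at most $n$.

The function $\sqrt x/\ln x$ decreases by a factor of less than~2 on $[2,e^2]$ and increases afterwards. Hence $\sqrt j\le2\sqrt k\log_kj$ for $2\le j\le k$, and each leaf contributes at most $2\sqrt k\log_kn$. Lemma~\ref{lem:root} and Theorem~\ref{thm:upper} give the upper bound.

For the lower bound, assume that $n\ge4$. Put $q=\min(k-1,\lfloor n/2\rfloor)$, and let $L\ge1$ be the largest integer with $2q^L\le n$. Then $q\ge\max(2,k/3)$ and $n<2q^{L+1}\le k^{3L}$.

Take the complete $q$-ary tree of height $L$, and replace each of its leaves by a caterpillar with $\lfloor n/q^L\rfloor$ or $\lceil n/q^L\rceil$ leaves, using $n$ leaves in total. Suppress the root if $q=2$. The resulting shape has maximum degree at most $k$ and has $s(T)=2$.

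Each node at depth $i\le L$ has at least $n/(2q^i)$ leaves below it. By~\eqref{eq:sum}, each of the top $L$ levels contributes at least $n\sqrt q/6$ to $\Phi$. Theorem~\ref{thm:lower} gives $Q(T)=\Omega(nL\sqrt q)=\Omega(n\sqrt k\log_kn)$. By Markov's inequality, the bound also holds for the cost of a zero-error algorithm.
\end{proof}

\subsection{Unbalanced binary trees}

\begin{definition}[\cite{gardiner}]
Let $g$ be a non-decreasing function on the positive integers with $1\le g(x)\le x$. A rooted binary tree is a \emph{$g$-beanstalk} if $m_2(v)\le g(m_1(v))$ at every internal node $v$.
\end{definition}

Put $M_0=1$ and
\[
M_c=M_{c-1}+\min\{x: g(x)\ge M_{c-1}\},
\]
where the minimum of the empty set is infinite. Let $C(n)=\max\{c:M_c\le n\}$. This is the bound proved in~\cite{gardiner} for the complexity of a $g$-beanstalk with $n$ leaves. A beanstalk is treated as an input by suppressing its root.

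\begin{theorem}\label{thm:beanstalk}
For every $g$ and every $n\ge3$, the deterministic, randomised and quantum query complexities of inferring a $g$-beanstalk with $n$ leaves are $\Theta(nC(n))$. The implied constants do not depend on $g$, and the lower bound holds for a single known shape.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:root} and Corollary~\ref{cor:shape}, it suffices to show that the maximum of $\sum_vm_2(v)$ over these beanstalks is $\Theta(nC(n))$.

If $m_2(v)\ge M_{c-1}$, then $g(m_1(v))\ge M_{c-1}$ and so $N_v\ge M_c$. Hence a leaf lies below a child of rank~2 at most $C(n)$ times, and $\sum_vm_2(v)\le nC(n)$.

For the lower bound, define beanstalks $G_n$ recursively, starting from a single leaf $G_1$. For $n\ge2$, let $m$ be the largest integer with $1\le m<n$ and $m\le g(n-m)$, and give $G_n$ the child subtrees $G_{n-m}$ and $G_m$. Note that $m\le n-m$. If $n\ge M_c$ with $c\ge1$, then $M_{c-1}$ is a candidate for $m$, so both children have at least $M_{c-1}$ leaves.

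Let $\phi(n)$ be the value of $\sum_vm_2(v)$ for $G_n$. It will be shown by induction on $c$ that
\[
n\ge M_c\quad\Longrightarrow\quad\phi(n)\ge\frac n2\Bigl\lfloor\frac c2\Bigr\rfloor .
\]
This is trivial for $c\le1$. For $c\ge2$, follow children of rank~1 from the root until reaching the first node $w$ with $N_w<M_{c-1}$. The subtrees of rank~2 passed on the way, together with the subtree at $w$, partition the leaves. Each is of the form $G_m$ with $m\ge M_{c-2}$, because its parent has at least $M_{c-1}$ leaves. By induction, their internal nodes contribute at least $\frac n2(\lfloor c/2\rfloor-1)$ in total.

The nodes above $w$ contribute a further $n-N_w$. This exceeds $n/2$, since $g(x)\le x$ implies $M_c\ge2M_{c-1}$. The induction is complete. Together with $\phi(n)\ge n-1$, it gives $\phi(n)=\Omega(nC(n))$.
\end{proof}

In particular, for $g(x)=x^\gamma$ with fixed $0<\gamma<1$, the $O(n\log\log n)$ bound of~\cite{gardiner} is optimal.

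Hein's algorithm is thus within a constant factor of optimal on each class of beanstalks. The final theorem shows that this does not extend to individual trees, which answers the question of instance optimality in~\cite{gardiner}.

\begin{theorem}\label{thm:hein}
For all large $n$, there is a shape with $n$ leaves and maximum degree~3 such that, for any weights, Hein's algorithm makes $\Omega(n\log n)$ queries for a fraction $1-o(1)$ of insertion orders. The deterministic algorithm of Theorem~\ref{thm:upper} makes $O(n)$ queries for every order.
\end{theorem}
\begin{proof}
Put $L=\lfloor\frac14\log_2n\rfloor$ and $m=\lceil n^{1/4}\rceil$. Let $K_i$ be the complete binary tree of height $i$ with each leaf replaced by a caterpillar with $m$ leaves. Let $H_0$ be a caterpillar, and let $H_i$ have child subtrees $H_{i-1}$ and $K_i$. Form $T$ by joining a central node to $H_L$ and to two copies of $K_{L+1}$, choosing the size of $H_0$ to give $n$ leaves in total.

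Only $O(\sqrt n)$ nodes lie outside $H_0$. With the central node as root, each of them contributes $O(\sqrt n)$ to $\Phi$, and each node of $H_0$ contributes $O(1)$. Hence $\Psi(T)=O(n)$, which proves the last claim.

In a uniformly random order, a given caterpillar has fewer than two leaves among the first $\lceil n/2\rceil$ insertions with probability at most $m2^{1-m}$. With probability $1-o(1)$, this happens to none of the $O(n^{1/4})$ caterpillars. From then on, the inserted part of each caterpillar has complexity~1, and the inserted parts of $K_i$ and $H_i$ have complexity $i+1$.

An edge from the central node to a copy of $K_{L+1}$ has complexity $L+2$ on both sides. Any edge within or directly above $H_L$ has a side of complexity at least $L+3$, so it is not the edge root. The search for each remaining leaf of $H_0$ therefore enters $H_L,\dots,H_1$ from above. Since $f(K_i)>f(H_{i-1})$, it probes $H_i$ through a leaf of $K_i$. This takes at least $L$ distinct queries, and $n/2-O(\sqrt n)$ such leaves remain.
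\end{proof}

\section{Conclusion}

Quantum queries reduce the worst-case cost of tree inference by a factor of $\Theta(\sqrt k)$, to $\Theta(n\sqrt k\log_kn)$. All of the saving comes from choosing among the children of a node. For bounded degree they save at most a constant factor on any shape, and the known bounds for $g$-beanstalks are optimal in every model considered here.

The bounds for individual shapes do not always match when a node is adjacent to many leaves. For zero error, they differ by a factor of $O(\log s(T))$, and it is open whether that factor is necessary. For bounded error, the star shows that $\Psi(T)$ can overestimate the cost, so a formula valid for all shapes would have to treat siblings differently. Gate complexity, including the cost of evaluating a distance in superposition, has not been considered.

\end{document}
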